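\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of Linear Convergence with\\
Gradient Quantization and Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider VR-DIANA, a method in which $n$ workers, each holding $m$ functions,
send variance reduced gradients to a server through a quantizer with variance
parameter $\omega$. Horv\'ath, Kovalev, Mishchenko, Richt\'arik and Stich showed
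that it solves strongly convex problems with condition number $\kappa$ in
$\cO((\kappa+\kappa\frac{\omega}{n}+\omega+m)\log\frac1\epsilon)$ iterations. We
(i) give a short, self-contained proof of their theorem, with no loss in the step
size or the contraction factor. The proof views the gradient table and the
quantization shifts as two memories in series, writes one inequality for each,
and adds the two. It never separates sampling noise from quantization noise.
We also (ii) read off their convex rate from the same computation and
(iii) derive their non-convex rate from the same lemma, without a matrix recursion.
\end{abstract}

\section{Introduction}

When training data are split among $n$ workers with $m$ samples each, fitting a
model amounts to solving
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],
\qquad f_i(x):=\frac1m\sum_{j=1}^m f_{ij}(x).
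\end{equation}
Only worker $i$ has access to $f_{i1},\dots,f_{im}$, and no similarity between
workers is assumed. Throughout, $x^\star$ is a minimizer of $f$ and
$f^\star:=f(x^\star)$.

\subsection{Quantization to Reduce Communication}

A worker can save computation by sampling one of its functions, and it can save
bandwidth by quantizing what it sends. Both steps add noise that persists at
$x^\star$. The VR-DIANA method of \citet{H19} removes the first noise with a
table of old gradients and the second with a learned shift on each worker.
Their main result (Theorem~2 there) says that a Lyapunov function built from the
iterate, the table and the shifts contracts in expectation at every step.

\subsection{Contributions}

\textbf{A short proof.} We prove this theorem for both variants of the method
and the whole range of its parameter $\alpha$ (Theorem~\ref{thm:sc}). The
complete argument is in Appendix~\ref{app:sc}. It consists of one elementary
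lemma, which holds for arbitrary differentiable functions, and the sum of three
inequalities. One weight of the Lyapunov function is misprinted in the original
statement. We use the value from the original proof, and show in
Remark~\ref{rem:misprint} that the printed value cannot be right.

\textbf{Convex and non-convex problems.} The same lemma gives the other two
theorems on VR-DIANA in \citep{H19}, with smaller constants
(Theorems~\ref{thm:c} and~\ref{thm:nc}). We do not revisit the results there on
plain DIANA or on SVRG with fixed epoch length.

\section{Related Work}

\subsection{Quantization and Variance Reduction}

The table comes from SAGA \citep{SAGA} and loopless SVRG \citep{Hof15,LSVRG},
and the shifts come from DIANA \citep{DIANA}. The proof that \citet{H19} give
for the combined method rests on their Lemmas~3--7. It splits the second moment
of the server's estimator into a sampling part and a quantization part, expands
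the variance of the local estimators three times, and converts each expansion
into function values.

\subsection{Unified Analyses}

Later treatments place the method in a general framework. \citet{GHR20} quote
four of those five lemmas (see their Lemma~A.14) and add the restriction
$\alpha\le\frac1{3m}$. \citet{BGBL23} need a restriction of the same kind in
their extension to variational inequalities. \citet{GKMR20} recover the original
complexity, in the closest later result that we know. They use a general theorem
on two coupled variance sequences, whose hypotheses are estimates of the same
form as the original lemmas. These frameworks reorganize the final combination
of the estimates. The present proof removes the need for the two long estimates,
Lemmas~5 and~7 of \citep{H19}. A recent short analysis of SAG and SAGA
\citep{ZHM26} concerns high-probability bounds without quantization.

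\subsection{Borrowed Ideas}

The two memory recursions in Lemma~\ref{lem:main} are known. They occur, with
their one-line derivations, inside the proofs of \citet{H19}. \citet{MURANA}
treat a table and a shift as instances of one mechanism, and they assume strong
convexity only of the average $f$, as we do. \citet{LR20} analyze compression of
a general local estimator in the non-convex setting. Adding storage inequalities
along a series connection is standard in dissipativity theory \citep{Wil72},
which \citet{HWL18} applied to variance reduction. In the non-convex case we
track the distance from the iterate to the stored points, following
\citet{Red16} and \citet{H19}. Our contribution is the reduction of the whole
analysis to the two parallel statements of Lemma~\ref{lem:main}.

\section{General Definitions}

All norms on $\R^d$ are Euclidean, and all functions are differentiable.

\begin{definition}[convexity and smoothness]
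Let $B_\phi(x,y):=\phi(x)-\phi(y)-\lin{\nabla\phi(y),x-y}$. We call $\phi$
$\mu$-strongly convex if $B_\phi(x,y)\ge\frac\mu2\norm{x-y}^2$ for all $x,y$,
and $L$-smooth if $B_\phi(x,y)\le\frac L2\norm{x-y}^2$ for all $x,y$.
Convexity is the case $\mu=0$.
\end{definition}

\begin{definition}[$\omega$-quantization]
A random map $Q\colon\R^d\to\R^d$ is an $\omega$-quantization if
\begin{equation}\label{eq:Q}
\E\,Q(v)=v,\qquad \E\norm{Q(v)}^2\le(\omega+1)\norm v^2
\qquad\text{for all }v\in\R^d.
\end{equation}
\end{definition}

We abbreviate $\theta:=\frac{\omega+1}{n}$ and, when $\mu>0$, $\kappa:=L/\mu$.

\section{Variance Reduction for Quantized Updates}

\subsection{The algorithm}

VR-DIANA has step sizes $\gamma,\alpha>0$. Its state consists of the iterate
$x^k$, the shifts $h_i^k$ and the stored points $w_{ij}^k$, all in $\R^d$.
Iteration $k$ runs as follows.
\begin{enumerate}
\item Worker $i$ draws $j=j_i^k$ uniformly from $\{1,\dots,m\}$ and forms
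\[
g_i^k=\nabla f_{ij}(x^k)-\nabla f_{ij}(w_{ij}^k)
+\frac1m\sum_{l=1}^m\nabla f_{il}(w_{il}^k).
\]
\item It sends the message $q_i^k=Q(g_i^k-h_i^k)$ and sets
$h_i^{k+1}=h_i^k+\alpha q_i^k$.
\item The server sets $g^k=\frac1n\sum_i(h_i^k+q_i^k)$ and
$x^{k+1}=x^k-\gamma g^k$.
\item Some stored points are overwritten with $x^k$, and the others are kept.
In \emph{Variant 1 (L-SVRG)} a shared coin overwrites all of them with
probability $1/m$. In \emph{Variant 2 (SAGA)} worker $i$ overwrites the point
with index $j_i^k$.
\end{enumerate}
The indices, the coin and the internal randomness of the calls to $Q$ are
independent of each other and of the past. We write $\E_k$ for expectation
conditional on everything before iteration $k$. The errors of the shifts and of
the table relative to a point $y$ are
\[
H^k(y):=\frac1n\sum_i\norm{h_i^k-\nabla f_i(y)}^2,\qquad
D^k(y):=\frac1{nm}\sum_{i,j}\norm{\nabla f_{ij}(w_{ij}^k)-\nabla f_{ij}(y)}^2 .
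\]

\subsection{The main challenge}

The estimator $g^k$ carries two kinds of noise, and the shifts are driven by a
vector that depends on the table. Estimating each of these interactions is what
makes the known proof long. We avoid this by following the signal through the
method:
\[
\text{fresh gradients}\ \xrightarrow{\ \text{table}\ }\
\text{local estimators }g_i^k\ \xrightarrow{\ \text{shifts}\ }\
\text{noise of }g^k .
\]
All the noise of $g^k$ is in the messages. It is therefore bounded by their
second moment, whatever its origin. With this bound the two arrows obey the same
two rules. In root mean square, the output is at most the input plus the content
of the memory. In mean square, the new content is at most a convex combination
of the old content and the input. Each arrow then yields one inequality, and the
middle quantity cancels when the two are added.

\section{Convergence of VR-DIANA}

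\begin{assumption}\label{as:convex}
Every $f_{ij}$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex for
some $\mu\ge0$.
\end{assumption}

\begin{assumption}\label{as:lip}
Every $\nabla f_{ij}$ is $L$-Lipschitz.
\end{assumption}

Each result below holds for both variants and every $\omega$-quantization.

\subsection{Strongly convex case}

Define the Lyapunov function
\begin{equation}\label{eq:psi}
\psi^k:=\norm{x^k-x^\star}^2
+\theta\gamma^2\Big(\frac4\alpha H^k(x^\star)+16m\,D^k(x^\star)\Big).
\end{equation}
\citet{H19} write it as $\norm{x^k-x^\star}^2+b\gamma^2\,nH^k(x^\star)
+c\gamma^2\,nmD^k(x^\star)$, with $b=\frac{4(\omega+1)}{\alpha n^2}$ and
$c=\frac{16(\omega+1)}{n^2}$.

\begin{theorem}[Strongly convex case]\label{thm:sc}
Let Assumption~\ref{as:convex} hold with $\mu>0$. If $\alpha\le\frac1{\omega+1}$
and $\gamma\le\frac1{L(1+31\theta)}$, then for every initial state and every
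$k\ge0$,
\[
\E_k\psi^{k+1}\le(1-\rho)\psi^k,\qquad
\rho:=\min\Big\{\gamma\mu,\ \frac\alpha2,\ \frac3{8m}\Big\}.
\]
\end{theorem}

The choice $\gamma=\frac1{L(1+36\theta)}$ gives Theorem~2 of \citep{H19}, which
assumes in addition that every $f_i$ is $\mu$-strongly convex. Taking total
expectations and iterating gives the complexity bound.

\begin{corollary}\label{cor:sc}
For $\alpha=\frac1{\omega+1}$ and $\gamma=\frac1{L(1+36\theta)}$, we have
$\E\norm{x^k-x^\star}^2\le\epsilon\psi^0$ after
$\cO\big((\kappa+\kappa\frac\omega n+\omega+m)\log\frac1\epsilon\big)$ iterations.
\end{corollary}

\begin{remark}\label{rem:misprint}
The statement in \citep{H19} prints $c=\frac{16(\omega+1)}{\alpha n^2}$, whereas
its proof uses the value above. With the extra factor $1/\alpha$ the contraction
is false. Take $m=d=1$, $f_{i1}(x)=x^2/2$ and $n=\omega+1=1/\alpha=100$, so that
the prescribed step size is $\gamma=1/37$. If $x^k=1$ and $h_i^k=w_{i1}^k=0$,
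then $\psi^k=1$. At the next step $w_{i1}^{k+1}=1$, and the table term alone
would be $1600/37^2>1$. Corollary~\ref{cor:sc} holds for either value of $c$,
since the printed one only enlarges $\psi^0$.
\end{remark}

\subsection{Convex case}

In the next two theorems, $x^a$ is drawn uniformly from $x^0,\dots,x^{k-1}$.

\begin{theorem}[Convex case]\label{thm:c}
Let Assumption~\ref{as:convex} hold with $\mu=0$. If $\alpha\le\frac1{\omega+1}$
and $\gamma<\frac1{L(1+31\theta)}$, then
\[
\E f(x^a)-f^\star\le\frac{\psi^0}{2k\big(\gamma-L\gamma^2(1+31\theta)\big)} .
\]
\end{theorem}

Theorem~3 of \citep{H19} is this bound with $36$ in place of $31$.

\subsection{Non-convex case}

\begin{theorem}[Non-convex case]\label{thm:nc}
Let Assumption~\ref{as:lip} hold, and start from $w_{ij}^0=x^0$ and
$h_i^0=\nabla f_i(x^0)$. Put $M:=m^{2/3}+\omega+1$, $\alpha=\frac1{\omega+1}$ and
$\gamma=\big(10L(1+\frac\omega n)^{1/2}M\big)^{-1}$. Then
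\[
\E\norm{\nabla f(x^a)}^2\le
\frac{13L(1+\frac\omega n)^{1/2}M\,\big(f(x^0)-f^\star\big)}{k}.
\]
\end{theorem}

Theorem~4 of \citep{H19} has the same step sizes and the constant $40$. Its
proof also uses Lipschitz gradients and this initialization, although the
statement leaves them implicit.

\section{Conclusion}

The table and the shifts of VR-DIANA satisfy the same pair of inequalities,
relative to any reference point. Taking that point to be $x^\star$ gives the
strongly convex and convex rates, and taking it to be the current iterate gives
the non-convex rate.

\appendix

\section{Basic Identities and Inequalities}

For a random vector $X$ we have $\E\norm X^2=\norm{\E X}^2+\E\norm{X-\E X}^2$.
In particular, centering does not increase the second moment.

A convex $L$-smooth function $\phi$ satisfies the textbook inequality
\citep[Theorem~2.1.5]{Nes04}
\begin{equation}\label{eq:coco}
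\norm{\nabla\phi(x)-\nabla\phi(y)}^2\le2L\,B_\phi(x,y).
\end{equation}
Indeed, $\chi:=B_\phi(\cdot,y)$ is nonnegative and $L$-smooth, so
$0\le\chi\big(x-\frac1L\nabla\chi(x)\big)\le\chi(x)-\frac1{2L}\norm{\nabla\chi(x)}^2$.

\section{Proofs for VR-DIANA}

\subsection{Strongly convex case}\label{app:sc}

\begin{lemma}\label{lem:main}
Let $\alpha\le\frac1{\omega+1}$. Fix $k$ and a point $y$ determined before
iteration $k$. Evaluate $H$ and $D$ at $y$, and put
\begin{gather*}
A:=\frac1{nm}\sum_{i,j}\norm{\nabla f_{ij}(x^k)-\nabla f_{ij}(y)}^2,\\
Z:=\frac1n\sum_i\E_k\norm{g_i^k-\nabla f_i(y)}^2,\qquad
V:=\frac1\theta\,\E_k\norm{g^k-\nabla f(x^k)}^2 .
\end{gather*}
Then $\E_kg^k=\nabla f(x^k)$, and
\begin{align}
\sqrt Z&\le\sqrt A+\sqrt{D^k}, &
\E_kD^{k+1}&=\big(1-\tfrac1m\big)D^k+\tfrac1mA, \label{eq:table}\\
\sqrt V&\le\sqrt Z+\sqrt{H^k}, &
\E_kH^{k+1}&\le(1-\alpha)H^k+\alpha Z. \label{eq:shifts}
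\end{align}
\end{lemma}

\begin{proof}
Subtract the constant $\nabla f_{ij}(y)$ from $\nabla f_{ij}$, and
$\nabla f_i(y)$ from $h_i^k$. This leaves the messages and all the claims
unchanged, so we may assume $\nabla f_{ij}(y)=0$ for all $i,j$. Triangle
inequalities refer to the norm $(\frac1n\sum_i\E_k\norm{v_i}^2)^{1/2}$ on
families $(v_i)$ of random vectors.

\emph{The table.} We have $g_i^k=a_i-(u_i-\E_ku_i)$, where
$a_i=\nabla f_{ij}(x^k)$ and $u_i=\nabla f_{ij}(w_{ij}^k)$ with $j=j_i^k$. The
families $(a_i)$ and $(u_i)$ have norms $\sqrt A$ and $\sqrt{D^k}$, so centering
and the triangle inequality give the first half of~\eqref{eq:table}. The second
half holds because each $w_{ij}^k$ is overwritten by $x^k$ with probability
$1/m$.

\emph{The shifts.} Since $\E_k[h_i^k+q_i^k]=\E_kg_i^k=\nabla f_i(x^k)$, the
estimator $g^k$ is unbiased. The messages are independent given the past, so
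by~\eqref{eq:Q},
\[
\theta V=\frac1{n^2}\sum_i\E_k\norm{q_i^k-\E_kq_i^k}^2
\le\frac1{n^2}\sum_i\E_k\norm{q_i^k}^2
\le\frac\theta n\sum_i\E_k\norm{g_i^k-h_i^k}^2
\le\theta\big(\sqrt Z+\sqrt{H^k}\big)^2 .
\]
Finally, \eqref{eq:Q} and $\alpha^2(\omega+1)\le\alpha$ give
\begin{align*}
\E_k\norm{h_i^k+\alpha q_i^k}^2
&\le\norm{h_i^k}^2+\alpha\,\E_k\big[2\lin{h_i^k,g_i^k-h_i^k}
+\norm{g_i^k-h_i^k}^2\big]\\
&=(1-\alpha)\norm{h_i^k}^2+\alpha\,\E_k\norm{g_i^k}^2,
\end{align*}
and we average over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Apply Lemma~\ref{lem:main} with $y=x^\star$, and let $\delta:=f(x^k)-f^\star$.
As $\nabla f(x^\star)=0$, Jensen's inequality and the average of~\eqref{eq:coco}
over the $f_{ij}$ give $\norm{\nabla f(x^k)}^2\le A\le2L\delta$. By unbiasedness
and strong convexity,
\begin{align}
\E_k\norm{x^{k+1}-x^\star}^2
&=\norm{x^k-\gamma\nabla f(x^k)-x^\star}^2+\theta\gamma^2V\notag\\
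&\le(1-\gamma\mu)\norm{x^k-x^\star}^2-2\gamma\delta+\gamma^2A+\theta\gamma^2V.
\label{eq:x}
\end{align}
The left halves of \eqref{eq:shifts} and \eqref{eq:table} imply $V\le2Z+2H^k$
and $6Z\le15A+10D^k$, the latter because $12\sqrt{AD^k}\le9A+4D^k$. Combining
these with the right halves,
\begin{align}
V+\tfrac4\alpha\,\E_kH^{k+1}
&\le\big(1-\tfrac\alpha2\big)\tfrac4\alpha\,H^k+6Z,\label{eq:one}\\
6Z+16m\,\E_kD^{k+1}
&\le\big(1-\tfrac3{8m}\big)16m\,D^k+31A.\label{eq:two}
\end{align}
Multiply \eqref{eq:one} and \eqref{eq:two} by $\theta\gamma^2$ and add them
to~\eqref{eq:x}. Both $V$ and $Z$ cancel, and $A\le2L\delta$ leaves
\begin{equation}\label{eq:master}
\E_k\psi^{k+1}\le(1-\rho)\psi^k-2\big(\gamma-L\gamma^2(1+31\theta)\big)\delta .
\end{equation}
For $\gamma\le\frac1{L(1+31\theta)}$ the last term can be dropped.
\end{proof}

\begin{remark}
One may also treat both memories exactly as in~\eqref{eq:one}. Then
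\eqref{eq:two} becomes
$6Z+24m\,\E_kD^{k+1}\le(1-\frac1{2m})24m\,D^k+36A$, so each memory costs a
factor of $6$. With the weight $24m$ in~\eqref{eq:psi}, the original step size
$\frac1{L(1+36\theta)}$ therefore gives
$\rho=\min\{\gamma\mu,\frac\alpha2,\frac1{2m}\}$.
\end{remark}

\subsection{Convex case}

\begin{proof}[Proof of Theorem~\ref{thm:c}]
The derivation of~\eqref{eq:master} is valid for $\mu=0$, where $\rho=0$. Take
total expectations, sum over the first $k$ iterations and use $\psi^k\ge0$.
\end{proof}

\begin{remark}
The corollary to Theorem~3 in \citep{H19} uses the smaller weights
$\frac2\alpha$ and $6m$ in~\eqref{eq:psi}. These are covered as well, with $18$
in place of $31$. Since $4Z\le12A+6D^k$, we can replace \eqref{eq:one} and
\eqref{eq:two} by $V+\frac2\alpha\E_kH^{k+1}\le\frac2\alpha H^k+4Z$ and
$4Z+6m\,\E_kD^{k+1}\le6m\,D^k+18A$.
\end{remark}

\subsection{Non-convex case}

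Here we use total expectations:
\[
G_t:=\E\norm{\nabla f(x^t)}^2,\quad S_t:=\E\norm{g^t}^2,\quad
F_t:=\E H^t(x^t),\quad W_t:=\frac1{nm}\sum_{i,j}\E\norm{x^t-w_{ij}^t}^2 .
\]
They are finite by induction on $t$, using \eqref{eq:Q} and
Assumption~\ref{as:lip}.

\begin{lemma}\label{lem:nc}
Under Assumption~\ref{as:lip}, if $\alpha\le\frac1{\omega+1}$, then
\begin{align}
S_t&\le G_t+2\theta(L^2W_t+F_t),\label{eq:S}\\
F_{t+1}&\le\big(1-\tfrac\alpha2\big)F_t+2\alpha L^2W_t
+\tfrac2\alpha L^2\gamma^2S_t,\label{eq:F}\\
W_{t+1}&\le\big(1-\tfrac1{2m}\big)W_t+5\gamma^2S_t+4m\gamma^2G_t.\label{eq:W}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:main} at iteration $t$ with $y=x^t$. Then $A=0$, so
$\E Z\le\E D^t(x^t)\le L^2W_t$. Now \eqref{eq:S} follows from
$S_t=G_t+\theta\,\E V$ and $V\le2Z+2H^t(x^t)$.

To move the reference point from $x^t$ to $x^{t+1}$, use
$\norm{u+v}^2\le\frac{\norm u^2}{1-\alpha/2}+\frac2\alpha\norm v^2$
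and~\eqref{eq:shifts}:
\[
F_{t+1}\le\frac{\E H^{t+1}(x^t)}{1-\alpha/2}+\frac2\alpha L^2\gamma^2S_t
\le\frac{(1-\alpha)F_t+\alpha L^2W_t}{1-\alpha/2}+\frac2\alpha L^2\gamma^2S_t .
\]
This implies~\eqref{eq:F}, as $1-\alpha\le(1-\frac\alpha2)^2$ and $\alpha\le1$.

For~\eqref{eq:W}, fix $i,j$, put $v=x^t-w_{ij}^t$, and let $I$ indicate that
$w_{ij}^t$ is overwritten. In Variant~2, $I$ and $g^t$ can be dependent. We have
$x^{t+1}-w_{ij}^{t+1}=(1-I)v-\gamma g^t$. With $r:=\nabla f(x^t)-\E_t[Ig^t]$,
\begin{align*}
\E_t\norm{x^{t+1}-w_{ij}^{t+1}}^2
&=\big(1-\tfrac1m\big)\norm v^2-2\gamma\lin{v,r}+\gamma^2\E_t\norm{g^t}^2\\
&\le\big(1-\tfrac1{2m}\big)\norm v^2+2m\gamma^2\norm r^2
+\gamma^2\E_t\norm{g^t}^2 .
\end{align*}
Cauchy--Schwarz gives
$\norm r^2\le2\norm{\nabla f(x^t)}^2+\frac2m\E_t\norm{g^t}^2$. Average over
$i,j$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
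Let $G,S,F,W$ be the sums of the four sequences over $0\le t<k$. Since
$W_0=F_0=0$, summing \eqref{eq:W} and \eqref{eq:F} gives
\[
W\le\gamma^2(10mS+8m^2G),\qquad F\le4L^2W+4\alpha^{-2}L^2\gamma^2S .
\]
Substituting these into the sum of~\eqref{eq:S},
\[
S\le G+\theta L^2\gamma^2\big[(100m+8\alpha^{-2})S+80m^2G\big].
\]
As $\theta\le1+\frac\omega n$, we have $\theta L^2\gamma^2\le\frac1{100M^2}$.
Moreover $M^2\ge m^{4/3}+m^{2/3}\ge2m$, $M\ge1/\alpha$, $M^3\ge m^2$ and
$M\ge2$. Hence $S\le G+0.58\,S+0.8MG$, and so $S\le4MG$.

Smoothness and unbiasedness give
$\E f(x^{t+1})\le\E f(x^t)-\gamma G_t+\frac{L\gamma^2}2S_t$. Summing and using
$L\gamma\le\frac1{10M}$, we obtain
\[
\gamma G\le f(x^0)-f^\star+\tfrac{L\gamma^2}2S
\le f(x^0)-f^\star+\tfrac15\gamma G .
\]
Thus $\E\norm{\nabla f(x^a)}^2=G/k\le\frac{5}{4\gamma k}(f(x^0)-f^\star)$, which
implies the claim.
\end{proof}

\end{document}
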